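# ON THE EXACT ORDER OF NEWTON'S METHOD IN $L^p$ SPACES UNDER HÖLDER CONTINUITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the derivative of an operator is $\lambda$-Hölder continuous, $0<\lambda<1$, then one Newton step from distance $t$ to a simple solution leaves an error $O(t^{1+\lambda})$. We ask how large this error can be kept for all nearby right-hand sides and starting points at once, when the unknown lies in the real space $L^p[0,1]$. Up to a logarithm, the answer is $t^\kappa$ with an explicit exponent $\kappa(p,\lambda)$. As a consequence, for $1<\rho<2$, the Newton step of a $C^1$ operator can have exact order $\rho$ at every point of a ball if and only if $p=2$, $p=2\rho$ or $p=\infty$.

**Keywords:** Newton's method, Newton-like method, Hölder continuity, lower error bound, order of convergence, $L^p$ space, Taylor remainder.

## 1. Introduction

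Let $X$ be the real space $L^p[0,1]$, $1\le p\le\infty$, and let $F$ be a Fréchet-differentiable operator from an open set $D\subseteq X$ into a Banach space $Y$. We consider the equations

$$F(x)=b \tag{1}$$

and Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}(F(x_n)-b). \tag{2}$$

Throughout, $0<\lambda<1$, and $U(z,r)$ is the open ball with center $z$ and radius $r$.

Argyros [1, Theorem 5] analysed Newton-like methods near a simple solution $x^*$ under Hölder and center-Hölder conditions. For (2), with constants $K$ and $L$ and exponent $\lambda$, his estimate reads

$$\|x_{n+1}-x^*\|\le\frac{K\,\|x_n-x^*\|^{1+\lambda}}{(1+\lambda)(1-L\|x_n-x^*\|^\lambda)}. \tag{3}$$

The order $1+\lambda$ appears already in Keller [7], and optimal convergence radii were found by Huang [6] and Ferreira [4]. The loss of quadratic convergence is usually demonstrated with a function such as $x^{5/3}-x$ [4, Example 2]. Such a function is rough at one point only, and quadratic convergence returns as soon as $b$ is perturbed. This leaves open whether (3) can give the true size of the error for a whole family of equations (1). We show that the answer depends on the space.

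Every $x^*\in D$ solves (1) with $b=F(x^*)$. One step for this equation from the point $x$ leaves the error

$$e(x,x^*)=\|F'(x)^{-1}R_F(x,x^*)\|,\qquad R_F(x,y)=F(y)-F(x)-F'(x)(y-x). \tag{4}$$

We say that *the Newton step has exact order $\rho$ at $x^*$* if

$$0<\liminf_{x\to x^*}\frac{e(x,x^*)}{\|x-x^*\|^\rho}\le\limsup_{x\to x^*}\frac{e(x,x^*)}{\|x-x^*\|^\rho}<\infty. \tag{5}$$

Define

$$\kappa=\kappa(p,\lambda)=\begin{cases}\min\{2,\ 2(1+\lambda)/p\}, & 1\le p\le 2,\\ \min\{2,\ p(1+\lambda)/2\}, & 2<p<2(1+\lambda),\\ \min\{2,\ p/2\}, & 2(1+\lambda)\le p<\infty,\\ 1+\lambda, & p=\infty.\end{cases} \tag{6}$$

We obtain the following results.

(a) For every operator with an invertible $\lambda$-Hölder derivative and every small $t$, some right-hand side and some starting point at distance $t$ from the solution give the error $O(t^\kappa\log(1/t))$ (Theorem 1).

(b) For a suitable such operator, $\|x_{n+1}-x^*\|\ge c\|x_n-x^*\|^\kappa$ at every step, for all solutions and starting points in a ball (Theorem 2).

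(c) For $C^1$ operators, an exact order $\rho\in(1,2)$ can occur throughout a ball if and only if $p\in\{2,2\rho,\infty\}$ (Theorem 3).

Thus every order in $(1,2)$ occurs in $L^2$ and $L^\infty$, only $3/2$ occurs in $L^3$, and none occurs in $L^1$ or $L^4$. We have not found such a dependence on the space in the literature.

Several tools are borrowed from the geometry of Banach spaces. Restrictions on smooth real functions on $L^p$ are classical [3]. The exponents $p/2$ and $2/p$ are those of the Mazur map [2]. Naor and Schechtman [9] used random sparse increments to obtain nonlinear inequalities of Rosenthal type. Replacing one coordinate at a time is Lindeberg's method; for it, and for the use of hypercontractivity on small sets, see [10]. Example 2 is a once-integrated form of Schoenberg's helix [12], applied pointwise as by Mendel and Naor [8].

## 2. Upper Error Analysis of Newton's Method

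We begin with estimates for Taylor remainders. Until Theorem 1, let $1\le p<\infty$ and let $G\colon U(0,2)\to X$ satisfy

$$G(0)=0,\qquad G'(0)=0,\qquad \|G'(x)-G'(y)\|\le\|x-y\|^\lambda. \tag{7}$$

Then $\|G\|\le1$ and $\|G'\|\le1$ on the closed unit ball, and $R=R_G$ satisfies

$$\|R(x,y)\|\le\|x-y\|^{1+\lambda}. \tag{8}$$

Put

$$\varepsilon(t)=\inf\{\|R(x,y)\| : x,y\in U(0,2),\ \|x-y\|=t\}.$$

The letters $C,c$ denote positive constants depending only on $p$ and $\lambda$. "Small $t$" means that $t$ lies below such a constant.

Choose disjointly supported unit vectors $e_1,\dots,e_N\in X$ and let $a=N^{-1/p}$. The symbol $o(1)$ refers to $N\to\infty$ with the other parameters fixed. For a random vector $W$ in $X$, write $\|W\|_E=(\mathbf E\|W\|^p)^{1/p}$. Two observations will be used repeatedly.

*Extension.* By Fubini's theorem, a bounded linear operator between scalar $L^p$ spaces acts with the same norm on $X$-valued functions.

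*Sampling.* Suppose that $x,y$ are random points of the closed unit ball, depending on $N$, and that $\|x-y\|\to t>0$ in probability. Then

$$\varepsilon(t)\le2\limsup_{N\to\infty}\|R(x,y)\|_E. \tag{9}$$

Indeed, for small $\eta>0$ and large $N$, the event $|\|x-y\|-t|\le\eta$ has probability at least $1/2$. It therefore contains an outcome with $\|R\|\le2\|R\|_E$. Moving $y$ by at most $\eta$ makes the distance equal to $t$ and changes $R$ by at most $4\eta$.

Let $\theta$ be uniform on $\mathbf T^N$, where $\mathbf T=\mathbf R/2\pi\mathbf Z$, and set

$$\chi(\theta)=a\sum_{i=1}^N(\cos\theta_i)e_i,\qquad g(\theta)=G(\chi(\theta)).$$

Note that $\|\chi\|\le1$. We smooth $g$ in two ways.

The heat semigroup is $P_sf(\theta)=\mathbf Ef(\theta+\sqrt{2s}\,Z)$, where $Z$ is a standard Gaussian vector in $\mathbf R^N$.

A *move of rate $s$* is a random map $w\colon\mathbf T^N\to\mathbf T^N$ acting independently on the coordinates. Each coordinate is kept with probability $e^{-s}$ and is otherwise overwritten by a fresh uniform value. Put $Q_sf(\theta)=\mathbf Ef(w\theta)$. Gaussian vectors and moves are always independent of $\theta$.

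In both cases the increment $h$ of $\chi$ has conditional mean $(e^{-s}-1)\chi(\theta)$. By (8), the conditional mean of the increment of $g$ has norm at most $s+\mathbf E(\|h\|^{1+\lambda}\mid\theta)$. For $P_s$ we have $\|h\|^p\le(2s)^{p/2}N^{-1}\sum|Z_i|^p$. For $Q_s$ we have $\|h\|^p\le2^p|S|/N$, where $S$ is the set of overwritten coordinates. Jensen's inequality gives, for $0<s\le1$,

$$\|g-P_sg\|_E\le Cs^{(1+\lambda)/2},\qquad \|g-Q_sg\|_E\le Cs^{\min\{1,(1+\lambda)/p\}}. \tag{10}$$

The second estimate is the better one for $p<2$, and the first is better for $p>2$. In each case we transfer the better estimate to increments of the other kind.

**Proposition 1.** *If $1<p<2$, then $\varepsilon(t)\le Ct^\kappa\log(1/t)$ for small $t$.*

**Proof.** *Step 1: comparison of the semigroups.* Let $P^{(i)},Q^{(i)}$ be the one-variable factors of $P_s,Q_s$. Then

$$Q_s-P_s=\sum_iM_i,\qquad M_i=P^{(1)}\cdots P^{(i-1)}\,(Q^{(i)}-P^{(i)})\,Q^{(i+1)}\cdots Q^{(N)}.$$

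The Fourier multiplier of $P^{(i)}$ is $e^{-sk_i^2}$. That of $Q^{(i)}$ is $1$ for $k_i=0$ and $e^{-s}$ otherwise. So the multipliers of the $M_i$ are nonnegative, and their sum is at most $1$.

Hence the operator $(f_i)\mapsto\sum M_if_i$ has norm at most $1$ from $\ell^2(L^2)$ to $L^2$. Its norm from $\ell^1(L^1)$ to $L^1$ is at most $2$. By the Riesz–Thorin theorem, its norm from $\ell^p(L^p)$ to $L^p$ is at most $2$.

By (8), $g=A_i+B_i\cos\theta_i+g_i$, where $A_i,B_i$ do not depend on $\theta_i$ and $\|g_i\|\le a^{1+\lambda}$. The operator $M_i$ annihilates the first two terms. Therefore

$$\|Q_sg-P_sg\|_E\le2N^{1/p}a^{1+\lambda}=2a^\lambda,$$

and (10) yields

$$\|g-P_sg\|_E\le Cs^{\kappa/2}+o(1). \tag{11}$$

*Step 2: second differences.* For $0<r\le1/2$ put

$$T_rf=f(\theta+2rZ)-2f(\theta+rZ)+f(\theta).$$

We claim that for scalar $f$

$$\|T_rf\|_p\le4\|f\|_p,\qquad \|T_rP_sf\|_p\le Cr^2s^{-1}\|f\|_p. \tag{12}$$

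The first bound is clear. For the second, use

$$\nabla P_sf(\theta)=(2s)^{-1/2}\,\mathbf E[f(\theta+\sqrt{2s}\,Z)Z].$$

Pairing with a unit vector and applying Hölder's inequality gives $|\nabla P_sf|\le C_qs^{-1/2}(P_s|f|^q)^{1/q}$ for $1<q<\infty$. Hence

$$\big\||\nabla P_sf|\big\|_q\le C_qs^{-1/2}\|f\|_q,$$

with $C_q$ independent of $N$.

Let $H$ be the Hessian of $P_{2s}f$, and let $Z'$ be an independent copy of $Z$. The identities

$$\langle\operatorname{tr}H,\varphi\rangle=-\langle\nabla P_sf,\nabla P_s\varphi\rangle,\qquad H(Z,Z')=Z\cdot\nabla P_s(Z'\cdot\nabla P_sf)$$

show that $\operatorname{tr}H$ and $H(Z,Z')$ have $L^p$ norm at most $Cs^{-1}\|f\|_p$. The same holds for

$$H(Z,Z)=\operatorname{tr}H+\mathbf E_{Z'}H(Z+Z',Z-Z'),$$

because $(Z+Z',Z-Z')$ has the law of $\sqrt2(Z,Z')$. Integrating twice along the line $\theta+\mathbf RZ$ and using translation invariance proves (12).

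Let $s_j=2^jr^2$, and choose $J$ with $1/2<s_J\le1$. Apply (11) and (12) to the identity

$$g=(g-P_{s_0}g)+\sum_{j=0}^{J-1}P_{s_j}(g-P_{s_j}g)+P_{s_J}g.$$

Since $\kappa\le2$, we obtain $\|T_rg\|_E\le Cr^\kappa\log(2/r)+o(1)$.

*Step 3: the remainder.* Put $Y_r=R(\chi(\theta),\chi(\theta+rZ))$. We have $Y_{2r}-2Y_r=T_rg-G'(\chi(\theta))T_r\chi$ and $\|T_r\chi\|_E\le Cr^2$. Thus

$$\|Y_r\|_E\le Cr^{1+\lambda},\qquad \|Y_{2r}-2Y_r\|_E\le Cr^\kappa\log(2/r)+o(1). \tag{13}$$

In the identity

$$Y_r=2^JY_{r/2^J}+\sum_{j=1}^J2^{j-1}\big(Y_{2r/2^j}-2Y_{r/2^j}\big)$$

take norms, let $N\to\infty$, and then let $J\to\infty$. As $\kappa>1$, this gives

$$\limsup_{N\to\infty}\|Y_r\|_E\le Cr^\kappa\log(2/r).$$

By the law of large numbers, the distance between the two points tends to

$$t=(\mathbf E|\cos(\theta_1+rZ_1)-\cos\theta_1|^p)^{1/p}.$$

This is continuous in $r$ and comparable to $r$ for small $r$. Now apply (9). ∎

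The bound (12) is not available for $p=1$. We use instead two standard facts about the uniform measure on $\{-1,1\}^N$ [10]. Let $\tilde f$ be the multi-affine extension of a real function $f$ on this cube. Let $I(f)=\sum_i\mathbf E|f(\zeta)-f(\zeta^{(i)})|$, where $\zeta^{(i)}$ is $\zeta$ with its $i$-th sign reversed.

- *Hypercontractivity:* $\|\tilde f(\varrho\,\cdot)\|_2\le\|f\|_{1+\varrho^2}$ for $0\le\varrho\le1$.
- *Edge isoperimetry:* $I(1_A)\ge2\mu\log_2(1/\mu)$ if $A$ has measure $\mu$.

**Proposition 2.** *If $p=1$, then $\varepsilon(t)\le Ct^2$ for small $t$.*

**Proof.** For $0<r\le1/2$ let $T_rf(\zeta)=\tilde f(2r\zeta)-2\tilde f(r\zeta)+\tilde f(0)$. We claim that

$$\|T_rf\|_1\le8r^2I(f). \tag{14}$$

Since $T_r1=0$ and $I(f)=\int I(1_{\{f>v\}})\,dv$, it suffices to treat $f=1_A$ with $0<\mu\le1/2$. Put $\Lambda=\log_2(1/\mu)$ and $\varrho=\Lambda^{-1/2}$.

If $2r\ge\varrho$, then $\|T_rf\|_1\le4\mu\le16r^2\Lambda\mu$.

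Suppose that $2r<\varrho$. The operator $T_r$ annihilates monomials of degrees $0$ and $1$. It multiplies those of degree $d\ge2$ by a number between $0$ and $(2r)^d\le4r^2\Lambda\varrho^d$. Hence

$$\|T_rf\|_1\le\|T_rf\|_2\le4r^2\Lambda\,\mu^{1/(1+\varrho^2)}\le8r^2\Lambda\mu.$$

In both cases (14) follows from edge isoperimetry.

Now take the $X$-valued function $f(\zeta)=G(a\sum\zeta_ie_i)$, where $a=1/N$. Integrating (14) over $[0,1]$ gives $\|T_rf\|_E\le16r^2$.

For $z\in[-1,1]^N$, the value $\tilde f(z)$ is the expectation of $f$ at independent signs with means $z_i$. Replace these signs by their means one at a time. By (8),

$$\Big\|\tilde f(z)-G\Big(a\sum z_ie_i\Big)\Big\|\le N(2a)^{1+\lambda}=o(1).$$

Therefore $Y_r=R(0,ra\sum\zeta_ie_i)$ satisfies (13) with $\kappa=2$ and without the logarithm. The two points are at distance $r$, and we conclude as in Step 3 above. ∎

For $p>2$ put

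$$\gamma=\min\{2/p,\ (1+\lambda)/2\}.$$

For $A\subseteq\{1,\dots,N\}$, let $f_A$ be the part of the Fourier series of $f$ whose frequencies have support exactly $A$. These parts are orthogonal, and

$$\|P_sf_A\|_2\le e^{-s|A|}\|f_A\|_2. \tag{15}$$

We also use Rosenthal's inequality [11]: independent centered real random variables satisfy

$$\mathbf E\Big|\sum\eta_i\Big|^p\le C\Big(\sum\mathbf E\eta_i^2\Big)^{p/2}+C\sum\mathbf E|\eta_i|^p. \tag{16}$$

**Lemma 1.** *Let $p>2$ and $0<u\le1$. Assume that $T$ is a bounded linear operator from $L^p(\mathbf T^N)$ into an $L^p$ space, and that*

$$\|TP_s\|\le C\min\{(u/s)^{1/p},(u/s)^{2/p}\}\qquad(0<s\le1).$$

*Then the $X$-valued $L^p$ norm of $Tg$ is at most $Cu^\gamma\log(2/u)$.*

**Proof.** Write $g=P_1g+\sum_sP_s(g-P_sg)$, summed over $s=2^{-j}$, $j\ge1$, and use the first estimate in (10). Since $(1+\lambda)/2>1/p$, the terms with $s\le u$ contribute at most $Cu^{(1+\lambda)/2}$. There are $O(\log(2/u))$ other terms, and each contributes at most $Cu^\gamma$. ∎

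**Proposition 3.** *If $2<p<2(1+\lambda)$, then $\varepsilon(t)\le Ct^\kappa\log(1/t)$ for small $t$.*

**Proof.** Here $\kappa=p\gamma$ and $1/2<\gamma<1$.

*Step 1: interaction of two moves.* For independent moves $w,w'$ of rate $u\le1$, let

$$Tf=f(w'w\theta)-f(w\theta)-f(w'\theta)+f(\theta).$$

This operator has norm at most $4$ on every $L^q$, $1\le q\le\infty$.

Condition on the two sets of overwritten coordinates. The functions $Tf_A$ are orthogonal: if $i\in A\setminus A'$, integrate over the old and new values of the $i$-th coordinate. Moreover, $Tf_A=0$ unless both sets meet $A$, which happens with probability at most $(u|A|)^2$. Thus

$$\|Tf\|_2^2\le16\sum_A(u|A|)^2\|f_A\|_2^2.$$

By (15), $\|TP_s\|_{2\to2}\le4\min\{1,u/s\}$. Interpolation with $L^\infty$ shows that Lemma 1 applies.

Put $Y(w)=R(\chi(\theta),\chi(w\theta))$ and

$$\Delta(w,w')=Y(w'w)-Y(w)-Y(w')=Tg-G'(\chi(\theta))T\chi.$$

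Only coordinates overwritten by both moves contribute to $T\chi$, so $\|T\chi\|_E\le Cu^{2/p}$. Consequently

$$\|\Delta(w,w')\|_E\le Cu^\gamma\log(2/u). \tag{17}$$

*Step 2: the conditional mean.* Let $\overline Y_u=\mathbf E(Y(w)\mid\theta)$. The composition $w'w$ is a move of rate $2u$, so (17) gives

$$\|\overline Y_u\|_E\le\tfrac12\|\overline Y_{2u}\|_E+Cu^\gamma\log(2/u).$$

Iterate until the rate exceeds $1$. Since $\|Y(w)\|\le4$ and $\gamma<1$,

$$\|\overline Y_u\|_E\le Cu^\gamma\log(2/u). \tag{18}$$

*Step 3: the fluctuation.* Build a move $w$ of rate $u$ by composing $2^J$ independent moves of rate $2^{-J}u$ along a binary tree. Then $Y(w)$ is the sum of the terms $Y$ at the leaves and the terms $\Delta$ at the internal nodes.

Given $\theta$, the $2^j$ terms at depth $j$ are independent and identically distributed. By (16), their conditionally centered sum has norm at most $C2^{j/2}$ times the norm of one term. By (8) and the law of large numbers, a leaf term has norm at most $4(2^{-J}u)^{(1+\lambda)/p}+o(1)$. Hence

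$$\limsup_{N\to\infty}\|Y(w)-\overline Y_u\|_E\le C2^{J/2}(2^{-J}u)^{(1+\lambda)/p}+C\sum_{j=0}^{J-1}2^{j/2}(2^{-j}u)^\gamma\log(2^{j+2}/u).$$

The first term tends to zero as $J\to\infty$, because $p<2(1+\lambda)$. The sum is at most $Cu^\gamma\log(2/u)$, because $\gamma>1/2$.

Combine this with (18) and apply (9). The limiting distance satisfies $t^p=c(1-e^{-u})$, which gives the assertion. ∎

For larger $p$ the leaves of this tree cannot be discarded. We then use a lemma on trimmed sums, in the spirit of Hoffmann-Jørgensen's inequalities [5]. Let $k=\lceil p\rceil$ and define

$$\Psi(\xi)=\max_{|S|\le k}\sum_{i\in S}\xi_i+\min_{|S|\le k}\sum_{i\in S}\xi_i\qquad(\xi\in\mathbf R^N),$$

where the empty set is allowed. Clearly

$$|\Psi(\xi)-\Psi(\xi')|\le2k\max_i|\xi_i-\xi_i'|. \tag{19}$$

**Lemma 2.** *Let $p>2$, and let $\xi_1,\dots,\xi_N$ be independent real random variables with $\sum\mathbf E\xi_i^2\le\sigma^2$. Then*

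$$\Big\|\sum_i(\xi_i-\mathbf E\xi_i)-\Psi(\xi)\Big\|_p\le C\sigma.$$

**Proof.** We may take $\sigma=1$. Write $\xi_i=\eta_i+\eta_i'$ with $\eta_i=\xi_i1_{\{|\xi_i|\le1\}}$. By (16), $\|\sum(\eta_i-\mathbf E\eta_i)\|_p\le C$. Also $\sum|\mathbf E\eta_i'|\le1$ and $|\Psi(\xi)-\Psi(\eta')|\le2k$.

Let $\nu$ be the number of nonzero $\eta_i'$. Let $M$ be the $(k+1)$-st largest of the $|\xi_i|$, or zero if $N\le k$. Then

$$\Big|\sum\eta_i'-\Psi(\eta')\Big|\le\nu M.$$

Independence and Chebyshev's inequality give $\mathbf P(\nu\ge j)\le1/j!$ and $\mathbf P(M>v)\le v^{-2k-2}$. So $\nu$ and $M$ have $L^{2p}$ norms at most $C$, and $\|\nu M\|_p\le C$. ∎

**Proposition 4.** *If $2<p<\infty$, then $\varepsilon(t)\le Ct^{\min\{2,p/2\}}\log(1/t)$ for small $t$.*

**Proof.** Let $\delta_1,\dots,\delta_N$ be independent Bernoulli variables of mean $u$, independent of $\theta$. Put $\theta^\alpha=\theta+\alpha\delta$. For each $\alpha$, this point is uniform and independent of $\delta$. With $V_i(\theta)=G'(\chi(\theta))e_i$ we have

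$$R(\chi(\theta),\chi(\theta^\pi))=\int_0^\pi\sum_i(\xi_i'-\xi_i)\,d\alpha, \tag{20}$$

where

$$\xi_i=-a\delta_i\sin(\theta_i+\alpha)V_i(\theta),\qquad \xi_i'=-a\delta_i\sin(\theta_i^\alpha)V_i(\theta^\alpha).$$

The scalar coefficients in $\xi_i$ and $\xi_i'$ are equal. Fix $\alpha$.

*Step 1: trimming.* Given $\theta$, the $\xi_i$ are independent, and the mean of their sum has norm at most $u$. With independent random signs $\zeta_i$,

$$\Big\|a\Big(\sum V_i(\theta)^2\Big)^{1/2}\Big\|^p\le\mathbf E_\zeta\Big\|G'(\chi(\theta))\,a\sum\zeta_ie_i\Big\|^p\le1.$$

Apply Lemma 2 conditionally on $\theta$ at each point of $[0,1]$, with $\sigma^2=ua^2\sum V_i(\theta)^2$. Integration gives

$$\Big\|\sum\xi_i-\Psi(\xi)\Big\|_E\le C\sqrt u.$$

Conditioning on $\theta^\alpha$ gives the same bound for $\xi'$. By (19),

$$\Big\|\sum_i(\xi_i'-\xi_i)\Big\|_E\le C\sqrt u+2k\Big(\sum_i\mathbf E\,\delta_i\|aV_i(\theta^\alpha)-aV_i(\theta)\|^p\Big)^{1/p}. \tag{21}$$

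*Step 2: the last term.* Let $W_if=\pi^{-1}\int_0^{2\pi}f\cos\theta_i\,d\theta_i$. This function does not depend on $\theta_i$, and (8) gives $\|W_ig-aV_i\|\le Ca^{1+\lambda}$ everywhere. Define

$$Tf=\big(W_if(\theta^\alpha)-W_if(\theta)\big)_{i\le N},$$

with counting measure on the index $i$. The $i$-th component is independent of $\delta_i$. Hence the last term of (21) is at most $Cu^{1/p}\|Tg\|_p+Ca^\lambda$.

The operator $T$ has norm at most $4$ on $L^\infty$. The function $W_if_A$ vanishes unless $i\in A$. In that case its frequencies have support $A\setminus\{i\}$, and its norm is at most $\sqrt2\|f_A\|_2$. Translation by $\alpha\delta$ changes it with probability at most $u|A|$. Therefore

$$\|Tf\|_2^2\le8\sum_A|A|\min\{1,u|A|\}\,\|f_A\|_2^2.$$

By (15) and interpolation,

$$\|TP_s\|_{p\to p}\le C\big(s^{-1}\min\{1,u/s\}\big)^{1/p}.$$

Thus Lemma 1 applies to $u^{1/p}T$, uniformly in $\alpha$. From (20) and (21),

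$$\|R(\chi(\theta),\chi(\theta^\pi))\|_E\le C\sqrt u+Cu^\gamma\log(2/u)+o(1).$$

The limiting distance satisfies $t^p=u\,\mathbf E|2\cos\theta_1|^p$, and $p\min\{1/2,\gamma\}=\min\{2,p/2\}$. Now apply (9). ∎

These estimates give our first result on Newton's method.

**Theorem 1.** *Let $1\le p\le\infty$, $0<\lambda<1$, and let $F\colon U(z,r)\subseteq X\to Y$ be Fréchet-differentiable. Assume that $F'(z)^{-1}\in L(Y,X)$ and that there are $K>0$ and $L\ge0$, with $Lr^\lambda<1$, such that for all $x,y\in U(z,r)$*

$$\|F'(z)^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|^\lambda,\qquad \|F'(z)^{-1}[F'(x)-F'(z)]\|\le L\|x-z\|^\lambda. \tag{22}$$

*Then for every $0<t\le cr$ there are $x,x^*\in U(z,r)$ with $\|x-x^*\|=t$ and*

$$e(x,x^*)\le\frac{CKr^{1+\lambda-\kappa}}{1-Lr^\lambda}\;t^\kappa\log\frac rt. \tag{23}$$

*Moreover, for all $x^*$ outside a meager subset of $U(z,r)$,*

$$\liminf_{x\to x^*}\frac{e(x,x^*)}{\|x-x^*\|^\rho}=0\qquad\text{for every }\rho<\kappa. \tag{24}$$

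**Proof.** For $p=2$ and $p=\infty$ we have $\kappa=1+\lambda$, so (8) gives $\varepsilon(t)\le t^\kappa$. Together with Propositions 1–4, this shows that for every $p$ and every $G$ satisfying (7),

$$\varepsilon(t)\le Ct^\kappa\log(1/t)\quad\text{for small }t. \tag{25}$$

The operator

$$x\mapsto K^{-1}(r/2)^{-1-\lambda}F'(z)^{-1}F(z+rx/2)$$

satisfies (7) after subtraction of an affine map, which does not affect remainders. The Banach lemma gives $\|F'(x)^{-1}F'(z)\|\le(1-Lr^\lambda)^{-1}$. So (23) follows from (4) and (25).

Let $O_j$ be the set of $x^*\in U(z,r)$ for which some $x\in U(z,r)$ satisfies

$$0<\|x-x^*\|<1/j,\qquad e(x,x^*)<\|x-x^*\|^{\kappa-1/j}.$$

This set is open. It is dense, because (25) can be applied in the same way on any ball inside $U(z,r)$. Every point of $\bigcap_jO_j$ satisfies (24). ∎

**Remark 1.** Theorem 1 concerns single steps. It does not assert that the later steps of the same iteration are equally accurate, and it does not raise the worst-case exponent in (3). Its proof applies also to $\ell^p$.

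## 3. Lower Error Analysis of Newton's and Newton-like Methods

We now construct maps $G\colon U(0,1)\to X$ with $\lambda$-Hölder derivative and

$$\|R_G(x,y)\|\ge c\|x-y\|^\kappa\qquad(x,y\in U(0,1)). \tag{26}$$

For $p<\infty$, every separable $L^p$ space and every separable Hilbert space embeds linearly and isometrically in $X$ (the latter by Gaussian variables). So $G$ may take values in any of these spaces. We also use the identity

$$[G'(y)-G'(x)]v=R_G(x,y+v)-R_G(x,y)-R_G(y,y+v). \tag{27}$$

Take $\|v\|=\|x-y\|$ in (27). It follows that a bound $\|R_G(x,y)\|\le C\|x-y\|^{1+\lambda}$ on a ball makes $G'$ $\lambda$-Hölder on the concentric ball of one third the radius.

**Example 1** ($\kappa=2$). Let $G(x)=x\otimes x\in L^p([0,1]^2)$. Then $R_G(x,y)=(y-x)\otimes(y-x)$, whose norm is $\|x-y\|^2$. The derivative is Lipschitz, and hence $\lambda$-Hölder on $U(0,1)$.

**Example 2** ($2(1+\lambda)\le p<4$, or $p=\infty$). For $2<q<4$, define a curve in the real Hilbert space $H=L^2(\mathbf R;\mathbf C)$ by

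$$\Gamma_q(s)(v)=c_q\,\frac{e^{isv}-1-isv}{|v|^{(q+1)/2}}.$$

The restrictions on $q$ make this function and its $s$-derivative square integrable. Its Taylor remainder from $s$ to $s+h$ is $e^{isv}\Gamma_q(h)(v)$. By scaling, $c_q$ can be chosen so that

$$\|R_{\Gamma_q}(s,s+h)\|_H=|h|^{q/2},\qquad \|\Gamma_q'(s)\|_H=C_q|s|^{q/2-1}.$$

For $2(1+\lambda)\le p<4$, put $G(x)=\Gamma_p\circ x\in L^2([0,1];H)$. By Hölder's inequality, the linear map $h\mapsto(\Gamma_p'\circ x)h$ is bounded. With this map as $G'(x)$,

$$\|R_G(x,y)\|=\|x-y\|^{p/2}\qquad(x,y\in X).$$

So $G$ is Fréchet-differentiable and satisfies (26). By (27), $G'$ is Hölder continuous with exponent $p/2-1\ge\lambda$.

For $p=\infty$, take $q=2(1+\lambda)$ and $G(x)=\Gamma_q\circ x\in L^\infty([0,1];H)$. Then $\|R_G(x,y)\|=\|x-y\|^{1+\lambda}$. Pairing with a dense sequence in the unit sphere of $H$ embeds the target isometrically in a countable $\ell^\infty$-sum of copies of $X$. This sum is isometric to $X$.

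**Example 3** (the remaining cases). Here $1<p<2(1+\lambda)$ and $\kappa<2$. Put $\tau=\min\{p,2\}$ and $q=\max\{p,2\}$. Then

$$1+\lambda<\tau,\qquad \kappa=q(1+\lambda)/\tau.$$

Let $j_z$ be the norm-one norming functional of a nonzero vector $z$ in an $L^p$ space. Uniform smoothness and uniform convexity of these spaces [2], [13] give

$$\|z+v\|^\tau\le\|z\|^\tau+C\|v\|^\tau\qquad\text{if }j_z(v)=0, \tag{28}$$

$$j_z(z')\le1-c\|z-z'\|^q\qquad\text{if }\|z\|=\|z'\|=1. \tag{29}$$

For $x\in X$ consider the unit vector

$$\hat x=(1,x)\,(1+\|x\|^p)^{-1/p}\in\mathbf R\oplus_pX=L^p(\Omega),$$

where $\Omega$ is $[0,1]$ with one atom added. On bounded sets, $x\mapsto\hat x$ is bi-Lipschitz and has a $(\tau-1)$-Hölder derivative. Let $\phi_m(x)=\hat x^{\otimes m}\in L^p(\Omega^m)$, and define, with values in the $\ell^p$-sum of these spaces,

$$G(x)=\big(m^{-(1+\lambda)/\tau}\phi_m(x)\big)_{m=1,2,4,8,\dots}.$$

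*Upper bound.* Let $x,y\in U(0,3)$, $d=\|x-y\|$ and $z=\hat x$. Let $v$ be the derivative of $x\mapsto\hat x$ at $x$, applied to $y-x$. Then

$$j_z(v)=0,\qquad\|v\|\le Cd,\qquad\|\hat y-z-v\|\le Cd^\tau.$$

Since $j_{A\otimes z}=j_A\otimes j_z$, inequality (28) yields

$$\|A\otimes z+A'\otimes v\|^\tau\le\|A\|^\tau+Cd^\tau\|A'\|^\tau\qquad(A,A'\in L^p(\Omega^m)). \tag{30}$$

Put $B_m=\phi_m'(x)(y-x)$ and $D_m=(z+v)^{\otimes m}-z^{\otimes m}$. Then $B_1=D_1=v$, and

$$B_{m+1}=B_m\otimes z+z^{\otimes m}\otimes v,\qquad D_{m+1}=D_m\otimes z+(z+v)^{\otimes m}\otimes v,$$

$$D_{m+1}-B_{m+1}=(D_m-B_m)\otimes z+D_m\otimes v.$$

By (30), $\|B_m\|^\tau\le Cmd^\tau$ for every $m$.

Suppose that $md^\tau\le1$. Then $\|z+v\|^m\le(1+Cd^\tau)^m\le C$, and (30) gives successively

$$\|D_m\|^\tau\le Cmd^\tau,\qquad\|D_m-B_m\|^\tau\le C(md^\tau)^2.$$

Changing one factor at a time, we also have $\|\hat y^{\otimes m}-(z+v)^{\otimes m}\|\le Cmd^\tau$. As $\tau\le2$, it follows that $\|R_{\phi_m}(x,y)\|\le Cmd^\tau$.

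If $md^\tau>1$, then $\|R_{\phi_m}(x,y)\|\le2+\|B_m\|\le Cm^{1/\tau}d$.

The bound on $B_m$ shows that the componentwise derivative of $G$ is a bounded operator. Summing two geometric series, and using $1<1+\lambda<\tau$, we get

$$\|R_G(x,y)\|\le C\sum_{m=1,2,4,\dots}m^{-(1+\lambda)/\tau}\min\{md^\tau,m^{1/\tau}d\}\le Cd^{1+\lambda}.$$

So $G$ is Fréchet-differentiable, and by (27) its derivative is $\lambda$-Hölder on $U(0,1)$.

*Lower bound.* Let $x\ne y$ lie in $U(0,1)$. The number $j_z(\hat y)$ is a positive multiple of $1+\int|x|^{p-1}(\operatorname{sign}x)\,y$, so it is positive. By (29) it is at most $1-cd^q$. The functional $j_z^{\otimes m}$ has norm one and annihilates $B_m$. Hence

$$\|R_{\phi_m}(x,y)\|\ge1-j_z(\hat y)^m\ge1-\exp(-cmd^q).$$

Choose a power of two $m$ with $d^{-q}\le m\le Cd^{-q}$. This component alone gives $\|R_G(x,y)\|\ge cd^{q(1+\lambda)/\tau}$, which is (26).

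The examples show that the exponent in Theorem 1 cannot be increased for any $p$ or $\lambda$.

**Theorem 2.** *Let $1\le p\le\infty$ and $0<\lambda<1$. There is an operator $F\colon U(0,1)\to X$ which satisfies the hypotheses of Theorem 1, with $z=0$ and $r=1$, and has the following property. For all $x^*,x_0\in U(0,1/3)$, the sequence (2) with $b=F(x^*)$ is well defined, stays in $U(0,1)$, converges to $x^*$, and satisfies*

$$c\|x_n-x^*\|^\kappa\le\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^{1+\lambda}\qquad(n\ge0). \tag{31}$$

**Proof.** Take $G$ from the appropriate example, and let $F(x)=x+\eta G(x)$. Choose $\eta>0$ so small that $\|\eta G'\|\le1/5$ on $U(0,1)$ and that (22) holds with $K=L<1$. By (4), for $x,x^*\in U(0,1)$,

$$\tfrac56\,\eta\|R_G(x,x^*)\|\le e(x,x^*)\le\tfrac54\,\eta\|R_G(x,x^*)\|\le\tfrac12\|x-x^*\|.$$

The last inequality keeps the iterates in $U(0,1)$ and proves convergence. The other two give (31), by (26) and the Hölder continuity of $G'$. ∎

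We can now list the subquadratic exact orders that can hold throughout a ball. No Hölder condition is assumed in advance, and the constants in (5) may depend on $x^*$.

**Theorem 3.** *Let $1<\rho<2$ and $1\le p\le\infty$.*

(a) *If $p\in\{2,2\rho,\infty\}$, there is a $C^1$ operator with invertible derivative on a ball of $X$ whose Newton step has exact order $\rho$ at every point of that ball.*

(b) *Otherwise, let $F$ be any $C^1$ operator with invertible derivative on an open set $D\subseteq X$. Then the points at which its Newton step has exact order $\rho$ form a meager set.*

**Proof.** Put $\lambda=\rho-1$. By (6), $\kappa\ge\rho$, with equality exactly when $p\in\{2,2\rho,\infty\}$. Thus (a) follows from Theorem 2.

For (b), fix $z\in D$ and put $G=F'(z)^{-1}F$. Let $S_j$ be the set of $x^*$ such that $U(x^*,1/j)\subseteq D$ and

$$j^{-1}\|x-x^*\|^\rho\le\|R_G(x,x^*)\|\le j\|x-x^*\|^\rho\qquad\text{whenever }\|x-x^*\|<1/j. \tag{32}$$

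These sets are closed. Since $F'$ and its inverse are locally bounded, every point satisfying (5) lies in some $S_j$.

Suppose that $S_j$ has an interior point. Then (32) holds for all pairs of points in a small ball. By its upper bound and (27), $G'$ is $\lambda$-Hölder on a smaller ball. After rescaling, (25) provides pairs in that ball, at every sufficiently small distance $t$, with remainder $O(t^\kappa\log(1/t))$. Since $\kappa>\rho$, this contradicts the lower bound in (32). Hence every $S_j$ is nowhere dense. ∎

**Remark 2.** Consider a Newton-like step $x_1=x-A(x)^{-1}(F(x)-F(x^*))$, where $F$ is $C^1$ with invertible derivative. Suppose that

$$\|A(x)-F'(x)\|\le M\|x-x^*\|^{\lambda'},\qquad\lambda'>0.$$

Up to normalization, this is condition (67) of [1] without its constant term. Near $x^*$ the operators $A(x)$ and $A(x)^{-1}$ are uniformly bounded, and

$$x_1-x^*=A(x)^{-1}\big[R_F(x,x^*)+(A(x)-F'(x))(x-x^*)\big].$$

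So the lower bound in (31) persists near $x^*$, with a smaller constant, whenever $1+\lambda'>\kappa$. Both parts of Theorem 3 hold for these steps whenever $1+\lambda'>\rho$.

**Remark 3.** The exponent $\kappa$ is discontinuous at $p=2(1+\lambda)$. In $L^3$, for instance, $\kappa=3/2$ for $\lambda\le1/2$, while $\kappa=2$ for $\lambda>1/2$. For $p=1,2,\infty$, the proof of Theorem 1 gives (23) without the logarithm. For other $p$ we have not determined when the logarithm is needed.
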